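# Rates for kernel regression monotonized by tilting, with exact orders for the biweight and related kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel regression estimator can be made monotone by tilting the weights of the observations. For bandwidth $h\asymp n^{-1/5}$ and a positive increasing regression mean with one interior cubic stationary point, Hall and Huang (2001) showed that tilting moves the estimator by $O_p(h^{5/4})$ uniformly. Under mild conditions on the kernel, design and errors, we improve this to $o_p(h^{3/2})$. For kernels proportional to $(1-u^2)_+^k$, $k\ge2$, we show that the exact order is $h^{2-1/(6k-1)}$. We prove a stronger form of their conjecture on the weights away from the stationary point, and find the exact order of the width of the tilted region. The results extend to stationary points of higher order. For the same polynomial kernels, a flat piece in the regression mean produces an $L_2$ error of exact order $h^{2-1/(2k)}$, which misses the usual rate by a power of $n$.

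*Key words and phrases.* Biased bootstrap, empirical likelihood, local linear estimator, order restricted inference, power divergence, rate of convergence.

## 1. Introduction

We study how far a kernel estimator $\tilde g$ of a regression mean $g$ moves when it is monotonized by tilting. The method, due to Hall and Huang (2001), replaces the weights $1/n$ by the nearest probability vector $\hat p$ for which the resulting estimator $\hat g(\cdot|\hat p)$ is increasing. Nearness is measured by a power divergence $D_\rho$, as in the biased bootstrap of Hall and Presnell (1999).

The hardest case of their main result, Theorem 4.3(c), concerns a positive increasing $g$ with one interior stationary point $x_0$, at which $g'''\neq0$. For $h\asymp n^{-1/5}$ it bounds $\sup|\hat g(\cdot|\hat p)-\tilde g|$. It also states that, away from $x_0$, the weights share a common value $(1+\Delta)/n$ with $\Delta=o_p(h^2)$. Hall and Huang conjectured that $\Delta=O_p(h^3)$, and left the question of optimality open.

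Under conditions (3.2) below, which are close to theirs, we obtain the following rates in that case. The last two columns give exact orders.

| | Hall and Huang | Any kernel in (3.2) | Biweight | Triweight |
|---|---|---|---|---|
| $\sup\lvert\hat g-\tilde g\rvert$ | $O_p(h^{5/4})$ | $o_p(h^{3/2})$ | $h^{21/11}$ | $h^{33/17}$ |
| $\lvert\Delta\rvert$, for $\rho\ne0$ | $o_p(h^2)$ | $o_p(h^{7/2})$ | $h^{49/11}$ | $h^{9/2}$ |

For $\rho=0$ we show that $\Delta=0$ exactly. We also treat interior zeros of $g'$ of any order $q>1$, and smooth increasing functions with flat pieces, which their theorem does not cover.

The closest later work is that of Du, Parmeter and Racine (2013), who extended the method and its analysis to several predictors and constraints, using a quadratic distance. Our theorems include that distance. In particular, for the polynomial kernels no uniform bound of order $h^2$ can hold for it in the presence of an interior cubic stationary point. Carroll, Delaigle and Hall (2011) developed tilting for data with measurement error. We know of no earlier matching upper and lower bounds for the tilted estimator at interior stationary points or on flat pieces.

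Other methods isotonize a smoother [Mammen (1991); Westling, van der Laan and Carone (2020)] or rearrange it [Dette, Neumeyer and Pilz (2006)]. Dette, Kroll and Volgushev (2026) study rearrangement when the target is flat. These operations cannot increase the $L_2$ or uniform error [see Chernozhukov, Fernández-Val and Galichon (2009)]. Our lower bounds show that tilting can increase either error by a power of $n$.

Three arguments give the results. We construct weights that cancel the noise down to a scale much finer than $h$. We localize the optimal weights by an exponentially weighted energy estimate, in the manner of Agmon (1982), with a decay rate that depends on the solution. Finally, a bound on the Lagrange multiplier shows that the optimal weights cannot cancel the noise at still finer scales.

Section 2 describes the estimator, Section 3 states the results, and Section 4 contains the proofs. "Increasing" is meant in the weak sense, and "w.h.p." means "with probability tending to 1."

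## 2. Methodology

The data are $(X_i,Y_i)$, with $X_1\le\dots\le X_n$ in a compact interval $\mathcal J$ whose endpoints are denoted by $X_0$ and $X_{n+1}$. Put

$$\hat g(x|p)=\sum_{i=1}^n p_iA_i(x)Y_i, \tag{2.1}$$

and let $\tilde g$ be the estimator with $p_i\equiv1/n$. Write $u_i=(x-X_i)/h$, $K_i=h^{-1}K(u_i)$ and $S_j=n^{-1}\sum_iu_i^jK_i$. We consider four estimators:

- Nadaraya–Watson: $A_i=K_i/S_0$.
- Local linear: $A_i=(S_2-u_iS_1)K_i/(S_0S_2-S_1^2)$.
- Priestley–Chao: $A_i=n(X_i-X_{i-1})K_i$.
- Gasser–Müller: $A_i=nh^{-1}\int K\{(x-y)/h\}\,dy$, the integral running from $(X_{i-1}+X_i)/2$ to $(X_i+X_{i+1})/2$.

Define $\phi$ by $\phi(1)=\phi'(1)=0$ and $\phi''(w)=w^{\rho-2}$, with $\phi(0)$ defined as a limit. The power divergence of Cressie and Read (1984) is

$$D_\rho(p)=\Phi(np),\qquad \Phi(w)=\sum_{i=1}^n\phi(w_i). \tag{2.2}$$

This agrees with Hall and Huang's definition, apart from a factor $n$ when $\rho=1$. We allow any $\rho\le1$, with nonnegative weights, and also $\rho=2$, with weights of either sign. The vector $\hat p$ minimizes $D_\rho(p)$ subject to $\sum p_i=1$ and $\hat g'(\cdot|p)\ge0$ on $\mathcal I=[a,b]\subseteq\mathcal J$.

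The following heuristic, which is not used in the proofs, explains the exponents. Measure $x$ in units of $h$ and $g$ in units of $h^2$. Cancelling the noise down to scale $\delta$ costs divergence $\delta^{-1}$ per unit length. It leaves fluctuations of size $\delta^s$ in the derivative, where $s$ describes the smoothness of $K'$. Over a nearly flat stretch of length $T$, these can be overcome by adding a ramp of height $v=T\delta^s$, which costs $v^2$ per unit length. The two costs balance when $\delta=v^{-2}$ and $T=v^{1+2s}$. Thus the displacement $v$ grows as a power of the length of the stretch.

## 3. Theoretical properties

Our first result holds for each fixed sample. It removes the constraint $\sum p_i=1$ and expresses $\Delta$ through the divergence. Let $\mathcal C$ be the cone of vectors $w$, nonnegative unless $\rho=2$, for which $\hat g'(\cdot|w/n)\ge0$ on $\mathcal I$.

**Theorem 3.1.** *Suppose that each $A_i$ is continuously differentiable on $\mathcal I$, and that $\hat g'(\cdot|w^*/n)>0$ on $\mathcal I$ for some $w^*$ with positive entries. Then $\Phi$ has a unique minimizer $\hat w$ over $\mathcal C$, the vector $\hat p$ exists and is unique, and $n\hat p=(1+\Delta)\hat w$, where $\Delta>-1$ satisfies*

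$$\frac{\Delta}{1+\Delta}=\frac{\rho\,\Phi(\hat w)}{n},\qquad \phi'(1+\Delta)=\frac{\rho\,D_\rho(\hat p)}{n}. \tag{3.1}$$

*Moreover, $\hat p_i=(1+\Delta)/n$ whenever $A_i'$ vanishes on $\{x\in\mathcal I:\hat g'(x|\hat p)=0\}$.*

In particular, $\Delta=0$ for empirical likelihood, $\rho=0$. In the endpoint case of Hall and Huang's Theorem 4.3(b), their bound $D_\rho(\hat p)=O_p(1)$ and (3.1) give $\Delta=O_p(h^5)$, in place of the $O_p(h^3)$ that they report.

For the asymptotic results we assume the following.

> **(3.2)** The estimator is one of the four in Section 2, and $h\asymp n^{-1/5}$. The design is regularly spaced, or is an ordered random sample from a positive Lipschitz density $f$ on $\mathcal J$. Except in the local linear case, $\mathcal I$ lies in the interior of $\mathcal J$.
>
> We have $Y_i=g(X_i)+\varepsilon_i$, where $g\in C^2(\mathcal J)$ and $g>0$ on $\mathcal I$. The errors are independent and identically distributed, independent of the design, with mean zero, variance $\sigma^2>0$ and a finite moment of sufficiently high order.
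>
> The kernel $K$ is a symmetric probability density supported in $[-1,1]$, and $K'$ is Hölder continuous and of bounded variation.

Compared with Hall and Huang, we add bounded variation of $K'$ and $\sigma>0$, and we impose the smoothness of $f$ and $g$ on $\mathcal J$ rather than on $\mathcal I$. The moment order depends only on $K$ and on the numbers $s$ and $q$ introduced next.

We say that $K$ has *index* $s>0$ if one of the following holds.

- **(K1)** $K'$ belongs to the Hölder class $C^\alpha(\mathbb R)$ for some $\alpha>s$, where $\alpha$ may exceed 1.
- **(K2)** $K(u)\propto(1-u^2)_+^k$ for an integer $k\ge2$, and $s=k-\frac12$.

Every kernel in (3.2) has some positive index. The biweight and triweight kernels correspond to $k=2$ and $k=3$. For $g$ we use one of two conditions.

- **(Z$_q$)**, $1<q<\infty$. For some $x_0\in(a,b)$ and $c,C>0$, we have $g'(x_0)=0$, $g'(x)\ge c|x-x_0|^q$ on $\mathcal I$, and $|g''(x)|\le C|x-x_0|^{q-1}$ on $\mathcal J$.
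- **(Z$_\infty$)** The function $g$ is increasing on $\mathcal J$, and $\mathcal I$ lies in the interior of $\mathcal J$.

The stationary point in Hall and Huang's part (c) satisfies (Z$_2$). Define

$$\theta=\frac{q-1}{q+2s(q+1)}\quad(q<\infty),\qquad \theta=\frac1{1+2s}\quad(q=\infty), \tag{3.3}$$

and, for finite $q$,

$$d_n=\begin{cases}h^{-(3+2s)\theta},&s<q,\\ h^{-(q-1)/q}\log n,&s=q,\\ h^{-(q-1)/q},&s>q.\end{cases} \tag{3.4}$$

Let $\Lambda_n$ be the supremum of $|x-x_0|$ over those $x\in\mathcal I$ for which $\hat g(x|\hat p)\ne(1+\Delta)\tilde g(x)$. Norms of functions in this section are taken over $\mathcal I$, and $c,C$ denote positive constants not depending on $n$.

The next theorem bounds the displacement of the estimator and the cost of the tilt, and determines the extent of the tilted region.

**Theorem 3.2.** *Assume (3.2) and (Z$_q$) with $1<q<\infty$, and let $K$ have index $s$. Then the hypotheses of Theorem 3.1 hold w.h.p., and the following are true.*

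(a) *W.h.p., $\|\hat g(\cdot|\hat p)-\tilde g\|_\infty$ and $\|\hat g(\cdot|\hat p)-g\|_\infty$ are at most $Ch^{2-\theta}$.*

(b) *$D_\rho(\hat p)=O_p(d_n)$ and $\Delta=O_p(h^5d_n)$. W.h.p., $D_\rho(\hat p)\ge ch^{-(q-1)/q}$.*

(c) *W.h.p.,*

$$c\,(h\sqrt{\log n})^{1/q}\le\Lambda_n\le C(h\sqrt{\log n})^{1/q},$$

*and $\hat p_i=(1+\Delta)/n$ whenever $|X_i-x_0|\ge C(h\sqrt{\log n})^{1/q}$.*

For the polynomial kernels these bounds are attained at every $g$ satisfying the assumptions.

**Theorem 3.3.** *Assume (3.2), (K2) and (Z$_q$) with $1<q<\infty$. Then w.h.p. both norms in Theorem 3.2(a) are at least $ch^{2-\theta}$. If $q\neq k-\frac12$, then w.h.p. $D_\rho(\hat p)\ge cd_n$ and, provided $\rho\ne0$, $|\Delta|\ge ch^5d_n$.*

When $q=2$ we have $\theta=1/(2+6s)<\frac12$ and $d_n=o(h^{-3/2})$. This gives the table in Section 1 and proves the conjecture. If $K$ is infinitely differentiable and the errors have all moments, then $\theta$ can be taken arbitrarily small.

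Theorem 3.2(c) also corrects one assertion in Hall and Huang's part (c). The radius of the tilted region is given there as $O_p(h^{1/2})$, whereas its order is $h^{1/2}(\log n)^{1/4}$.

Our last theorem places no restriction on the zeros of $g'$.

**Theorem 3.4.** *Assume (3.2) and (Z$_\infty$), let $K$ have index $s$, and put $\theta=1/(1+2s)$. Then w.h.p. $\hat p$ exists and*

$$\|\hat g(\cdot|\hat p)-g\|_2\le Ch^{2-\theta},\qquad D_\rho(\hat p)\le Ch^{-1-2\theta},\qquad \|\hat g(\cdot|\hat p)-g\|_\infty\le Ch^{3/2-\theta}.$$

*If (K2) holds and $g$ is constant on a nondegenerate subinterval of $\mathcal I$, then w.h.p. the first two inequalities also hold in reverse, with $c$ in place of $C$.*

With the biweight kernel, a flat piece therefore gives an $L_2$ error of exact order $n^{-7/20}$, against $n^{-2/5}$ for $\tilde g$. For that kernel the uniform bound $h^{5/4}$ holds for every $g$ in Theorem 3.4. We do not claim that this uniform bound is sharp.

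## 4. Technical arguments

### 4.1. Proof of Theorem 3.1

The function $\Phi$ is strictly convex, lower semicontinuous and coercive, and $\mathcal C$ is closed and convex. Hence $\hat w$ exists and is unique. If $\rho\le1$ then $\phi'(0+)=-\infty$, and moving towards $w^*$ shows that each $\hat w_i>0$.

We use the multiplier theorem for convex programs [Luenberger (1969), Section 8.3]. If a constraint with values in $C(\mathcal I)$ can be satisfied strictly, then the solution minimizes a Lagrangian whose multiplier is a finite nonnegative measure, and complementary slackness holds. Thus there is a measure $\mu\ge0$ on $\mathcal I$ with

$$\phi'(\hat w_i)=n^{-1}Y_i\int A_i'\,d\mu,\qquad \int\hat g'(\cdot|\hat w/n)\,d\mu=0. \tag{4.1}$$

As in the familiar calculation for empirical likelihood [Owen (1988)], multiply by $\hat w_i$ and sum to obtain $\sum\hat w_i\phi'(\hat w_i)=0$.

We have $\sum\hat w_i>0$. For $\rho=2$ this holds because $\sum\hat w_i=\sum\hat w_i^2$, and $\hat w\neq0$ since small multiples of $w^*$ improve on $0$. Define $\lambda=1+\Delta=n/\sum\hat w_i$, and note the identities

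$$w\phi'(w)=\rho\phi(w)+w-1,\qquad \phi'(\lambda w)=\phi'(\lambda)+\lambda^{\rho-1}\phi'(w).$$

If $w\in\mathcal C$ and $\sum w_i=n$, the second identity and (4.1) give

$$\sum_i\phi'(\lambda\hat w_i)(w_i-\lambda\hat w_i)=\lambda^{\rho-1}\int\hat g'(\cdot|w/n)\,d\mu\ge0.$$

By strict convexity, $n\hat p=\lambda\hat w$.

Summing the first identity at $\hat w$ gives $0=\rho\Phi(\hat w)+n/\lambda-n$. Summing it at $\lambda\hat w$, and using the second, gives $n\phi'(\lambda)=\rho D_\rho(\hat p)$. This proves (3.1). The last assertion follows from (4.1), because $\mu$ is carried by the zeros of $\hat g'(\cdot|\hat p)$. ∎

### 4.2. Notation and preliminary bounds

This subsection and the next cover all $q\in(1,\infty]$. When $q=\infty$ we take $x_0=a$.

*Scaling.* Put $t=(x-x_0)/h$, $t_i=(X_i-x_0)/h$ and $N=nh\asymp h^{-4}$. Let $I,J$ be the images of $\mathcal I,\mathcal J$. Define $a_i(t)=hA_i(x)$, $b_i=a_i'$ and

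$$G(t)=N^{1/2}g(x),\qquad H_w(t)=N^{-1/2}\sum_ia_i(t)w_iY_i=N^{1/2}\hat g(x|w/n),\qquad F_w=H_w'.$$

The functions $H_1,F_1$ correspond to $w_i\equiv1$. Set

$$v=h^{-\theta},\qquad m_*=v^{-2s},\qquad T=v/m_*. \tag{4.2}$$

If $q=\infty$, then $T=1/h$, and we put $m(t)=m_*$. If $q<\infty$, put $T_1=h^{-(q-1)/q}$ and

$$m(t)=m_*(1+|t/T|^q)=m_*+|t/T_1|^q,$$

where the equality follows from (3.3). In this case $T\le T_1=o(1/h)$. In all cases $m(t+u)\le Cm(t)$ for $|u|\le4T$, and

$$v=o(1/h),\qquad h=o(m_*),\qquad N^{-1/2}vT\le Ch^{2s/(1+2s)}. \tag{4.3}$$

Fix $0<\gamma<1/20$ so small that $n^{2\gamma}N^{-1/2}vT\to0$.

Divide $J$ into consecutive *cells* $Q_j$ of a common length in $[1,2]$. Let $\tau_j$ be the center of $Q_j$, and put $m_j=m(\tau_j)$. For an interval $B$ and a vector $\xi$, let $\xi1_B$ have entries $\xi_i1\{t_i\in B\}$. From now on $|\xi|$ is the Euclidean norm and $\|\cdot\|_r$ is the $L_r$ norm of a random variable, given the design.

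*The design.* All four estimators can be written as

$$a_i(t)=\int\{\pi_0(t)+\pi_1(t)(t-y)\}K(t-y)\,\nu_i(dy).$$

For the Nadaraya–Watson and local linear estimators, $\nu_i$ is the unit mass at $t_i$. For the other two, $\pi_0=1$ and $\pi_1=0$. In the Priestley–Chao case $\nu_i$ is the mass $n(X_i-X_{i-1})$ at $t_i$. In the Gasser–Müller case it is $N$ times Lebesgue measure between the adjacent midpoints. Hence

$$b_i(t)=\int\beta_t(t-y)\,\nu_i(dy),\qquad \beta_t=\pi_0K'+\pi_1(uK)'+\pi_0'K+\pi_1'uK, \tag{4.4}$$

with the coefficients evaluated at $t$. Let $\mathcal K=\{K',(uK)',K,uK\}$, and let $\ell_i$ be the mass of $\nu_i$.

W.h.p., $\ell_i\le C\log n$, the support of $\nu_i$ is within $CN^{-1}\log n$ of $t_i$, and

$$\#\{i:t_i\in B\}\asymp\sum_{t_i\in B}\ell_i\asymp\sum_{t_i\in B}\ell_i^2\asymp N|B|\quad\text{for all intervals }B\subseteq J\text{ with }|B|\ge h^3. \tag{4.5}$$

This is clear for a regular design. For a random design the spacings are comparable to uniform spacings, which are normalized independent exponential variables. Rosenthal's inequality and a union bound over all runs of at least $n^{1/10}$ indices then give (4.5). In particular, if $t\in Q_j$, only indices in cells $Q_l$ with $|l-j|\le2$ contribute to $H_w(t)$ and $F_w(t)$.

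Call $t\in I$ *inner* if its distance from the ends of $J$ is at least 3. Only the local linear case can have other points, for large $n$. The design distribution function is estimated uniformly within $O_p(n^{-1/2})=o_p(h^2)$. Integration by parts therefore shows that w.h.p., for each fixed $L$ of bounded variation supported in $[-1,1]$,

$$N^{-1}\sum_{t_i>y}L(t-t_i)=f(x)\int_{J\cap(y,\infty)}L(t-u)\,du+O(h),$$

uniformly in $t$ and $y$. Here $f$ is constant for a regular design. At inner points the Priestley–Chao and Gasser–Müller sums satisfy the analogous formula with $f$ replaced by 1 and error $O(N^{-1}\log n)$. Taking $L=u^jK$ and $L=(u^jK)'$, we find that $\pi_0,\pi_1,\pi_0',\pi_1'$ are bounded on $I$, and that at inner points

$$\pi_0\ge c,\qquad |\pi_1|+|\pi_0'|+|\pi_1'|\le Ch,\qquad N^{-1}\sum_{t_i>y}b_i(t)=K(t-y)+O(h). \tag{4.6}$$

Also $N^{-1}\sum_ib_i(t)=O(h^3)$. Indeed, this sum is zero except in the Priestley–Chao case.

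For $\Gamma\in C^2(J)$, write $|\Gamma|_t=\sup_{|y-t|\le2}|\Gamma(y)|$. Substituting $\Gamma(t_i)=\Gamma(t-2)+\int_{t-2}^{t_i}\Gamma'$ gives, at inner points,

$$N^{-1}\sum_ib_i(t)\Gamma(t_i)=\int K(u)\Gamma'(t-u)\,du+O(h|\Gamma'|_t+h^3|\Gamma|_t). \tag{4.7}$$

Consequently, for all $t\in I$,

$$N^{-1}\sum_ib_i(t)\Gamma(t_i)=\Gamma'(t)+O(|\Gamma''|_t+h|\Gamma'|_t+h^3|\Gamma|_t). \tag{4.8}$$

At points that are not inner, (4.8) holds because the local linear estimator reproduces linear functions. Henceforth we condition on a design with all these properties.

*The errors.* Rosenthal's inequality gives $\|\langle\xi,\varepsilon\rangle\|_r\le C|\xi|$ for nonrandom $\xi$. We also use Kolmogorov's criterion in the following form. If $Z$ is a continuous process on an interval of length $\delta$, and $\alpha_0r>1$, then

$$\|Z(t)\|_r\le A,\quad \|Z(t)-Z(t')\|_r\le A\Big(\frac{|t-t'|}{\delta}\Big)^{\alpha_0}\quad\Longrightarrow\quad\big\|\sup|Z|\big\|_r\le CA. \tag{4.9}$$

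Define the seminorm

$$[\xi]=\max_{L\in\mathcal K}\,\sup_{t\in\mathbb R}\,N^{-1/2}\Big|\sum_i\xi_i\int L(t-y)\,\nu_i(dy)\Big|.$$

By (4.4), $N^{-1/2}|\sum b_i(t)\xi_i|\le C[\xi]$ on $I$. By (4.9), $\|[\varepsilon1_{Q_j}]\|_r\le C$. Truncation and Bernstein's inequality on a polynomially fine grid, together with the $O(h^2)$ bias of $\tilde g$, give the usual uniform bounds: w.h.p.,

$$\max_j[\varepsilon1_{Q_j}]\le C\sqrt{\log n},\qquad \sup_I|H_1-G|\le C\sqrt{\log n}. \tag{4.10}$$

Next consider any family of at most $n^3$ nonrandom vectors $\xi$, each supported in boundedly many adjacent cells. Let $\varepsilon_i'$ denote either $\varepsilon_i$ or $Y_i^2-EY_i^2$. Apply (4.9) to each $L\in\mathcal K$ with $A=C|\xi|\log n$, and then use Markov's inequality with $r$ large. This shows that w.h.p., throughout the family,

$$\sup_{t\in I}\Big|\sum_ib_i(t)\xi_i\varepsilon_i'\Big|\le n^\gamma|\xi|. \tag{4.11}$$

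Moment bounds likewise give, w.h.p., $\max_i\ell_i|Y_i|\le n^\gamma$ and $\sum_{t_i\in Q_j}\ell_i^2Y_i^2\le CN$ for all $j$.

*The divergence.* Put $e(w)=(w-1)\phi'(w)$. For $|y|\le\frac14$,

$$\begin{gathered}e(w)\ge\phi(w)\ge c\min\{(w-1)^2,|w-1|\},\\ |w-1-\phi'(w)|\le Ce(w),\qquad |y\phi'(w)|\le\tfrac12e(w)+Cy^2.\end{gathered} \tag{4.12}$$

The first two statements follow from convexity and Taylor's formula for $|w-1|\le\frac12$, and from $|\phi'|\ge c$ elsewhere. For the third, treat the cases $|w-1|\ge2|y|$ and $|w-1|<2|y|$ separately.

### 4.3. A feasible weight vector

We construct, w.h.p., a vector $w^*$ with $\max|w_i^*-1|\le\frac14$ such that

$$F_{w^*}(t)\ge cm(t)\ \text{ on }I,\qquad E_j^*:=\sum_{t_i\in Q_j}(w_i^*-1)^2\le Cv^2\ \text{ for all }j. \tag{4.13}$$

If $q<\infty$, then with $T_2=CT_1(\log n)^{1/(2q)}$ it will also satisfy

$$F_{w^*}(t)\le Cm(t)\ \text{ on }I,\qquad E_j^*=0\ \text{ for }|\tau_j|\ge T_2,\qquad \sum_jE_j^*=O_p(d_n). \tag{4.14}$$

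**Step (i) [A ramp].** Adding a smooth ramp is the device of Hall and Huang. Step (ii) will allow ours to be much lower than theirs.

For $q<\infty$, let $R(t)=c'vR_0(t/T)$, where $R_0$ is smooth, is supported in $[-2,2]$, and has $R_0'=1$ on $[-1,1]$. By (Z$_q$), $G'\asymp m_*|t/T|^q$ on $I$. For a small constant $c'>0$ we therefore have $G'+R'\asymp m(t)$ on $I$. On $J$ we have $|G'|+|R'|\le Cm(t)$, $|G''|+|R''|\le Cm(t)/T$ and $|G|+|R|\le Ch^{-2}$. By (4.8) and (4.3),

$$cm(t)\le N^{-1}\sum_ib_i(t)(G+R)(t_i)\le Cm(t)\quad\text{on }I. \tag{4.15}$$

For $q=\infty$, let $R(t)=m_*t$. Now $G'\ge0$ and $|G''|\le C$. Where $G'(t)$ exceeds a large constant, (4.8) shows that the contribution of $G$ to (4.15) is positive. Elsewhere $|G'|_t\le C$, and (4.7) shows that this contribution is at least $-Ch=-o(m_*)$. The contribution of $R$ is $m_*\{1+o(1)\}$, so the lower bound in (4.15) still holds. In both cases $|R|\le Cv$ on $J$.

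**Step (ii) [Projecting out the noise].** Let $d=\lceil\alpha\rceil$ under (K1) and $d=2k+1$ under (K2). For an interval $B$, let $V_B$ be the space of vectors

$$\Big(1\{t_i\in B\}\int P\,d\nu_i\Big)_{i\le n},\qquad P\text{ a polynomial of degree at most }d,$$

and let $\Pi_B$ be the orthogonal projection onto $V_B$.

Under (K1), fix $s'\in(s,\alpha)$. Under (K2), put $s'=s$. Let $n_j=\lceil m_j^{-1/s'}\rceil$, so that $n_j\le2v^2$. For $1\le2^l\le n^\gamma$, the *pieces of level $l$* are the $n_j2^l$ equal subintervals of $Q_j$. Their lengths are of larger order than $h^3$. A *unit* is a whole cell under (K1), and a piece of level 0 under (K2).

For a unit $U\subseteq Q_j$, let $z^{U,l}=\sum_B\Pi_B\varepsilon$, summed over the pieces of level $l$ in $U$. We claim that, for large $r$,

$$\big\|[\varepsilon1_U-z^{U,l}]\big\|_r\le Cm_j2^{-ls/2}. \tag{4.16}$$

Let $\delta$ be the length of the pieces. Fix $L\in\mathcal K$, and let $Z(t)$ be the corresponding process in the seminorm. On each piece we may subtract any polynomial of degree at most $d$ from $L(t-\cdot)$ without changing $Z(t)$. By (4.5),

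$$\|Z(t)\|_r^2\le C\delta\sum_B\operatorname{err}_B\{L(t-\cdot)\}^2,$$

where $\operatorname{err}_B$ is the error of best uniform polynomial approximation on $B$, enlarged by $CN^{-1}\log n$. The same bound applies to increments of $Z$.

Under (K1), put $\alpha_0=\alpha-\lceil\alpha\rceil+1$. Taylor's formula bounds the approximation error by $C\delta^\alpha$ for $L(t-\cdot)$, and by $C\delta^{\alpha-\alpha_0}|t-t'|^{\alpha_0}$ for $L(t-\cdot)-L(t'-\cdot)$. The support of $Z$ is covered by $O(1/\delta)$ intervals of length $\delta$. Hence (4.9) gives

$$\big\|\sup|Z|\big\|_r\le C\delta^{\alpha-1/r}\le C\delta^{s'}.$$

Under (K2), $L$ is a polynomial between and beyond the points $\pm1$. For $|t-t'|\le\delta$, the approximation errors therefore vanish except on boundedly many pieces near $t\pm1$. There they are at most $C\delta^{k-1}$ and $C\delta^{k-2}|t-t'|$, respectively. The support of $Z$ is covered by $O(2^l)$ intervals of length $\delta$, so

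$$\big\|\sup|Z|\big\|_r\le C2^{l/r}\delta^{k-1/2}.$$

Since $\delta^{s'}\le Cm_j2^{-ls'}$, (4.16) follows in both cases.

**Step (iii) [Choosing the level].** Fix a small $\zeta>0$. Let $l_U$ be the first level at which $[\varepsilon1_U-z^{U,l}]\le\zeta m_j$, or the last level if there is none. By (4.16), $P(l_U\ge l)\le C2^{-lsr/2}$. There are at most $n$ units, so for large $r$, w.h.p. every unit attains the tolerance.

Suppose $U$ contains $n_U$ pieces of level 0. Then $z^{U,l}$ is a projection of $\varepsilon$ of rank at most $Cn_U2^l$. For any fixed $r'$, and $r$ sufficiently large, the Cauchy–Schwarz inequality gives

$$E|z^{U,l_U}|^{2r'}\le C\sum_l(n_U2^l)^{r'}2^{-lsr/4}\le Cn_U^{r'}.$$

Thus $\Sigma_j=\sum_{U\subseteq Q_j}|z^{U,l_U}|^2$ satisfies $\|\Sigma_j\|_{r'}\le Cn_j$. Under (K1), $n_j\le2v^{2s/s'}$, which is smaller than $v^2$ by a power of $n$. Under (K2), the summands are independent, so $\|\Sigma_j-E\Sigma_j\|_{r'}\le Cn_j^{1/2}\le Cv$. In both cases Markov's inequality gives $\max_j\Sigma_j\le Cv^2$ w.h.p.

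Define $z$ on $Q_j$ to be zero if $[\varepsilon1_{Q_j}]\le\zeta m_j$, and to be $\sum_{U\subseteq Q_j}z^{U,l_U}$ otherwise. At most four units of a cell contribute to the residual at any given $t$. Hence w.h.p., for all $j$,

$$[(\varepsilon-z)1_{Q_j}]\le4\zeta m_j,\qquad |z1_{Q_j}|^2\le Cv^2. \tag{4.17}$$

Suppose $q<\infty$. By (4.10), w.h.p. $z$ vanishes on all cells with $|\tau_j|\ge T_2$. Moreover,

$$E|z1_{Q_j}|^2\le\|\Sigma_j\|_2\,P([\varepsilon1_{Q_j}]>\zeta m_j)^{1/2}\le Cn_j\min(1,m_j^{-2}).$$

Sum separately over $m_j\le1$ and $m_j>1$, and use $(T_1/T)^q=v^{2s}$. This gives

$$E|z|^2\le Cv^2T\int_0^{T_1/T}(1+y^q)^{-1/s}\,dy+CT_1\le Cd_n. \tag{4.18}$$

We also need $\max|z_i|\to0$. By Markov's inequality for polynomials, a polynomial of degree at most $d$ retains half its maximum modulus on a fixed fraction of a piece $B$. By (4.5), every $\xi\in V_B$ therefore satisfies $\max|\xi_i|\le C(N|B|)^{-1/2}|\xi|\log n$. W.h.p. $|\Pi_B\varepsilon|\le n^\gamma$ for all pieces. Since $N|B|\ge cn^{1/5}$, the assertion follows.

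**Step (iv) [Definition of $w^*$].** In cells within two places of a cell meeting $I$, where $g\ge c$, put

$$w_i^*=1+\{N^{-1/2}R(t_i)-z_i\}/g(X_i).$$

Put $w_i^*=1$ elsewhere. The assertions about $\max|w_i^*-1|$ and $E_j^*$ follow from Step (iii), from $|R|\le Cv$, and, for finite $q$, from $v^2T\le Cd_n$.

For $t\in I$,

$$F_{w^*}(t)=N^{-1}\sum_ib_i(t)(G+R)(t_i)+N^{-1/2}\sum_ib_i(t)(\varepsilon_i-z_i)+N^{-1/2}\sum_ib_i(t)(w_i^*-1)\varepsilon_i.$$

The second term is at most $C\zeta m(t)$ in absolute value, by (4.17).

For the third term, apply (4.11) to the following vectors, after dividing their entries by $g(X_i)$: the restriction of $N^{-1/2}R(t_i)$ to each cell, which has norm at most $Cv$, and the members of an orthonormal basis of each $V_B$. On a cell, $z$ is a combination of at most $Cv^2n^\gamma$ mutually orthogonal basis vectors, with coefficient vector of norm at most $Cv$. The third term is therefore at most

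$$Cn^{2\gamma}N^{-1/2}v^2=Cm_*\,n^{2\gamma}N^{-1/2}vT=o(m_*).$$

Taking $\zeta$ small and using (4.15), we obtain (4.13) and (4.14).

**Step (v) [First consequences].** Theorem 3.1 now applies. After rescaling $\mu$, (4.1) becomes

$$\phi'(\hat w_i)=N^{-1/2}Y_i\int b_i\,d\mu,\qquad F_{\hat w}=0\quad\mu\text{-almost everywhere}. \tag{4.19}$$

Let $\mu_j=\mu(Q_j)$. Let $E_j$ and $\Phi_j$ be the sums of $e(\hat w_i)$ and $\phi(\hat w_i)$ over $t_i\in Q_j$, so that $\Phi_j\le E_j$. By (4.12),

$$\phi'(\hat w_i)(w_i^*-\hat w_i)\le-\tfrac12e(\hat w_i)+C(w_i^*-1)^2. \tag{4.20}$$

By (4.19), the left side sums to $\int F_{w^*}\,d\mu$. Hence

$$\sum_j(E_j+m_j\mu_j)\le C\sum_jE_j^*\le Cv^2/h. \tag{4.21}$$

For $t\in Q_j\cap I$ we have

$$N^{-1/2}\sum_i\{|a_i(t)|+|b_i(t)|\}\,|Y_i|\,|\hat w_i-1|\le C\Big(\sum_{|l-j|\le2}\Phi_l\Big)^{1/2}. \tag{4.22}$$

To see this, use $|a_i|+|b_i|\le C\ell_i$ and (4.12). The Cauchy–Schwarz inequality handles the terms with $|\hat w_i-1|\le1$. The other terms contribute at most $CN^{-1/2}n^\gamma\sum\Phi_l$. This is of smaller order than the right side of (4.22), because $\sum\Phi_l\le Ch^{-3}$ by (4.21). With $w^*$ in place of $\hat w$, the left side of (4.22) is at most $Cv$.

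By (3.1) and (4.21), $|\Delta|\le Ch^4v^2$. By (4.10) and (4.22), $|H_{\hat w}|\le Ch^{-2}$. Therefore, w.h.p. and uniformly on $I$,

$$N^{1/2}\hat g(x|\hat p)=H_{\hat w}(t)+o(1),\qquad D_\rho(\hat p)=\{1+o(1)\}\Phi(\hat w),\qquad n\Delta=\{1+o(1)\}\rho\,\Phi(\hat w). \tag{4.23}$$

It thus suffices to study $\hat w$. In what follows we work on the events already constructed.

### 4.4. Proof of Theorem 3.2

**Step (i) [A weighted form of (4.21)].** For a small constant $c_*\in(0,1)$, put

$$M_j^2=v^2+\sum_{|l-j|\le4}E_l,\qquad \bar m_j=\min(m_j,v),\qquad \omega_j=c_*\bar m_j/M_j\le c_*.$$

Fix a cell $j_0$. Define $\chi_{j_0}=1$, $\chi_{j+1}=e^{-\omega_j}\chi_j$ for $j\ge j_0$, and $\chi_{j-1}=e^{-\omega_j}\chi_j$ for $j\le j_0$. These weights depend on $\hat w$, which is harmless because the argument is deterministic. We claim that, uniformly in $j_0$,

$$\sum_j\chi_j(E_j+m_j\mu_j)\le C\sum_j\chi_jE_j^*. \tag{4.24}$$

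Let $j(i)$ be the index of the cell containing $t_i$. By (4.19),

$$\sum_i\chi_{j(i)}\phi'(\hat w_i)(w_i^*-\hat w_i)=\int N^{-1/2}\sum_i\chi_{j(i)}b_i(t)Y_i(w_i^*-\hat w_i)\,\mu(dt).$$

Take $t\in Q_j$, and put $\underline M_j=\min_{|l-j|\le2}M_l$. For $|l-j|\le2$ we have

$$|\chi_l-\chi_j|\le Cc_*\chi_jm_j/\underline M_j.$$

By (4.22) and its version for $w^*$,

$$N^{-1/2}\sum_i|b_i(t)Y_i(w_i^*-\hat w_i)|\le C\underline M_j.$$

The integrand is therefore at least $\chi_j\{F_{w^*}(t)-F_{\hat w}(t)-Cc_*m_j\}$. For small $c_*$, (4.13) and (4.19) show that this is at least $c\chi_jm_j$, $\mu$-almost everywhere. Now (4.20) gives (4.24).

**Step (ii) [Local bounds].** Let $S=\sum_j\chi_j$. Neighboring weights are comparable, so (4.24) and (4.13) give

$$\sum_j\chi_j(M_j^2+m_j\mu_j)\le Cv^2S. \tag{4.25}$$

Since $\omega_j\le2(1-e^{-\omega_j})$, telescoping on each side of $j_0$ gives $\sum\chi_j\omega_j\le4$. By Hölder's inequality,

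$$\sum_j\chi_j\bar m_j^{2/3}\le\Big(\sum_j\chi_j\frac{\bar m_j}{M_j}\Big)^{2/3}\Big(\sum_j\chi_jM_j^2\Big)^{1/3}\le C(v^2S)^{1/3}.$$

In any run of consecutive cells containing $j_0$, at least a fixed fraction have $|\tau_j|\ge|\tau_{j_0}|/2$, and hence $\bar m_j\ge2^{-q}\bar m_{j_0}$. The sets $\{j:\chi_j>y\}$, $0<y<1$, are such runs. Integrating over $y$ shows that the left side of the last display is at least $c\,\bar m_{j_0}^{2/3}S$. Therefore

$$S\le C\lambda_{j_0},\qquad\text{where }\lambda_j=v/\bar m_j\in[1,T].$$

If $|j-j_0|\le\lambda_{j_0}$, then $\omega_j\le C\bar m_{j_0}/v=C/\lambda_{j_0}$. Hence $\chi_j\ge c$ throughout this range, and (4.25) yields

$$\sum_{|j-j_0|\le\lambda_{j_0}}(M_j^2+m_j\mu_j)\le Cv^2\lambda_{j_0}\qquad\text{for every }j_0. \tag{4.26}$$

**Step (iii) [Part (a)].** By (4.22), $|H_{\hat w}-H_1|\le CM_j$ on $Q_j\cap I$. Also $|H_{w^*}-H_1|\le Cv$ on $I$. Fix $t\in Q_{j_0}\cap I$. If $\lambda_{j_0}<2$, then (4.26) gives $M_{j_0}\le Cv$, and so $|H_{\hat w}(t)-H_1(t)|\le Cv$.

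Otherwise $m_{j_0}\le v/2$, whence $|h\tau_{j_0}|^q\le hv\to0$. Since $hT\to0$ and $x_0$ is interior to $\mathcal I$, all the cells in (4.26) lie in $I$. One of them to the right of $Q_{j_0}$ has $M_j\le Cv$. Let $t'$ be a point of that cell. Monotonicity of $H_{\hat w}$ and (4.14) give

$$H_{\hat w}(t)\le H_{\hat w}(t')\le H_{w^*}(t')+Cv\le H_{w^*}(t)+Cm_{j_0}\lambda_{j_0}+Cv\le H_1(t)+Cv.$$

A cell to the left gives the matching lower bound. Thus $\sup_I|H_{\hat w}-H_1|\le Cv$. Part (a) follows from (4.10) and (4.23), because $N^{-1/2}v\asymp h^{2-\theta}$.

**Step (iv) [Upper bounds in parts (b) and (c)].** The upper bounds in (b) follow from (4.14), (4.21) and (4.23).

For (c), suppose $\tau_{j_0}\ge2T_2$; the other side is symmetric. The number of cells with $T_2\le\tau_l\le2T_2$ is of order $T_2$. On them $\bar m_l\ge1$, and their values $M_l^2$ sum to at most $Cv^2T_2$, by (4.13), (4.14) and (4.21). By Jensen's inequality, their values $\omega_l$ sum to at least $cT_2/v\ge cv^{2s}$.

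It follows that $\chi_j\le\exp(-cv^{2s})$ wherever $E_j^*\ne0$. By (4.24),

$$\sum_{|l-j_0|\le2}E_l\le Cv^2T_2\exp(-cv^{2s})\to0,$$

uniformly in such $j_0$. By (4.22), on $Q_{j_0}\cap I$ we then have $F_{\hat w}=F_1+o(1)=F_{w^*}+o(1)>0$, so $\mu_{j_0}=0$. Now (4.19) gives $\hat w_i=1$ for $|t_i|\ge2T_2+3$, and hence $H_{\hat w}=H_1$ for $|t|\ge3T_2$. Since $hT_2\asymp(h\sqrt{\log n})^{1/q}$, this proves the upper bound in (c) and the assertion about $\hat p_i$.

**Step (v) [Lower bounds in parts (b) and (c)].** The variables $F_1(t)$, for $t\in5\mathbb Z$ with $|t|\le T_2$, are independent. Their means are at most $Cm(t)$, by (4.8). Their variances are bounded above and below, by (4.4)–(4.6). By the Berry–Esseen theorem, their distribution functions are within $O(N^{-1/2}\log n)$ of the corresponding normal ones.

For $|t|\le T_1$ this gives $P\{F_1(t)\le-1\}\ge c$. So w.h.p. $F_1(t)\le-1$ at no fewer than $cT_1$ of these points. At each of them $F_{\hat w}(t)\ge0$, and (4.22) forces $\sum_{|l-j|\le2}\Phi_l\ge c$ for the cell $Q_j$ containing $t$. Hence $\Phi(\hat w)\ge cT_1$, which completes (b).

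For a small fixed $\eta>0$ and $\eta T_2\le t\le2\eta T_2$, we have $m(t)\le1+C\eta^q\sqrt{\log n}$. Hence $P\{F_1(t)<0\}\ge cn^{-C\eta^{2q}}$. For large $n$ there are at least $T_1$ grid points in this range, and $T_1$ grows as a fixed power of $n$. If $\eta$ is small enough, then w.h.p. $F_1<0$ at one of them. The increasing function $H_{\hat w}$ cannot agree with $H_1$ on any neighborhood of that point. Thus $\Lambda_n\ge\eta hT_2$. ∎

### 4.5. Proof of Theorem 3.3

Here $s=k-\frac12$. For a small fixed $\eta>0$, let $W=[-\eta T/2,\eta T/2]$, and let $W^+$ be the set of points within distance 4 of $W$. By (4.26), applied at the cell containing 0,

$$\sum_{t_i\in W^+}e(\hat w_i)\le Cv^2T,\qquad \mu(W^+)\le Cv^2T/m_*. \tag{4.27}$$

In Steps (i)–(iii) we show that, for any nonrandom interval $W$ of inner points of length $\eta T$, (4.27) implies that w.h.p.

$$\int_WF_{\hat w}(t)\,dt\ge c\,\eta^{1+s/(1+s)}\,v. \tag{4.28}$$

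Put $\delta=\kappa v^{-2}$, where $\kappa\in(0,1)$ is a constant to be chosen, so that $\delta^s=\kappa^sm_*$. In (4.27), (4.28) and Steps (i)–(iii), the constants $c,C$ do not depend on $\eta$ or $\kappa$, once $n$ is large. Place $n_W=\lfloor\eta T/\delta\rfloor$ consecutive intervals $B$ of length $\delta$ in $W$.

**Step (i) [Test functions].** Fix one such $B$. Let $\psi$ be a function on $B$ that is constant on each of $3(d+1)+1$ equal subintervals. Put

$$\Xi(y)=\int_B\psi(t)\beta_t(t-y)\,dt,\qquad \xi_i=N^{-1/2}\delta^{-1-s}\int\Xi\,d\nu_i.$$

Then, for every $w$,

$$\int_B\psi F_w=\delta^{1+s}\sum_i\xi_iw_iY_i. \tag{4.29}$$

On $[-1,1]$, $\beta_t$ equals a polynomial $P_t$ of degree at most $d$. Let $\mathcal S^\pm$ be the set of indices $i$ for which the support of $\nu_i$ meets $B\pm1$. We impose the conditions

$$\int_B\psi(t)P_t(t-y)\,dt=0\ \text{ for all }y,\qquad \sum_{i\in\mathcal S^\pm}\xi_i\,E(Y_i^2)\int P\,d\nu_i=0\ \text{ whenever }\deg P\le d. \tag{4.30}$$

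These are $3(d+1)$ homogeneous linear equations. They have a solution with $\max|\psi|=1$ that depends only on the design and on the model.

By the first condition, $\Xi$ vanishes outside $(B-1)\cup(B+1)$. On these two intervals $|\Xi|\le C\delta^k$, because $|\beta_t|\le C\delta^{k-1}$ within $\delta$ of $\pm1$. Thus $\xi$ is supported in $\mathcal S^+\cup\mathcal S^-$. We claim that

$$|\xi_i|\le C\ell_i(N\delta)^{-1/2},\qquad c\le|\xi|\le C. \tag{4.31}$$

Only the lower bound remains to be proved. Write $B=[t_B,t_B+\delta]$. Expanding $K'$ at 1 and using (4.6), we find that, uniformly in $y\in[0,1]$,

$$\Xi(t_B-1+\delta y)=-C_K\,\pi_0(t_B)\,\delta^k\Big\{\int_0^y\psi(t_B+\delta u)(y-u)^{k-1}\,du+o(1)\Big\},$$

where $C_K>0$. The integral is a Lipschitz function of $y$ whose $k$th derivative is $(k-1)!\,\psi(t_B+\delta y)$ almost everywhere. It is therefore not identically zero. The rescaled step functions of unit maximum modulus form a fixed compact set, so the maximum modulus of the integral is at least $c$. Hence $\Xi$ has constant sign and modulus at least $c\delta^k$ on an interval of length $c\delta$. Now (4.5) gives $|\xi|\ge c$.

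We write $\psi^B$ and $\xi^B$ when $B$ varies. The support of each $\xi^B$ meets only boundedly many of the others.

**Step (ii) [The untilted data].** If $EZ=0$, then $E|y+Z|\ge\frac12E|Z|$ for every real $y$. Also $E|Z|\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}$. By (4.31), it follows that $E|\langle\xi^B,Y\rangle|\ge c$. These variables have bounded variances, and each is independent of all but boundedly many others. By Chebyshev's inequality, w.h.p.

$$\sum_B|\langle\xi^B,Y\rangle|\ge c\,n_W. \tag{4.32}$$

**Step (iii) [The effect of the tilt].** We show that w.h.p.

$$\sum_B\Big|\sum_i\xi_i^B(\hat w_i-1)Y_i\Big|\le\{C\kappa^{1+s}\eta^{-1}+o(1)\}\,n_W. \tag{4.33}$$

First replace $\hat w_i-1$ by $\phi'(\hat w_i)$. By (4.12), (4.27) and (4.31), the total error is at most

$$Cn^\gamma(N\delta)^{-1/2}v^2T=o(n_W).$$

By (4.19), the new inner sum equals

$$\int N^{-1/2}\sum_i\xi_i^BY_i^2\,b_i(t)\,\mu(dt).$$

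Next replace $Y_i^2$ by $EY_i^2$. By (4.11), the integrand changes by at most $CN^{-1/2}n^\gamma$, and only when $t$ is within distance 3 of $B$. The total error over all $B$ is at most

$$CN^{-1/2}n^\gamma\delta^{-1}\mu(W^+)=o\{\delta^s\mu(W^+)\},$$

because $\delta^{-1-s}=\kappa^{-1-s}vT$.

After these replacements, consider the sum over $\mathcal S^\pm$. Unless $t+1$ or $t-1$ is within $\delta$ of $B\pm1$, the function $\beta_t(t-\cdot)$ is a single polynomial on the supports of the relevant $\nu_i$. The sum then vanishes, by the second condition in (4.30).

For the exceptional $t$, we have $|b_i(t)|\le C\ell_i\delta^{k-1}$ on $\mathcal S^\pm$. By (4.5) and (4.31), the integrand is then at most $C\delta^{k-1/2}=C\delta^s$ in absolute value. Each $t$ is exceptional for only boundedly many $B$. The total is therefore at most

$$C\delta^s\mu(W^+)\le C\kappa^sv^2T\le C\kappa^{1+s}\eta^{-1}n_W.$$

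This proves (4.33).

Choose $\kappa$ to be a small multiple of $\eta^{1/(1+s)}$, so that the bound in (4.33) is at most half of that in (4.32). Since $F_{\hat w}\ge0$ and $|\psi^B|\le1$, (4.29) gives

$$\int_WF_{\hat w}\ge\sum_B\Big|\int_B\psi^BF_{\hat w}\Big|\ge c\,\delta^{1+s}n_W\ge c\,\kappa^s\eta v.$$

This is (4.28).

**Step (iv) [Conclusion].** By (Z$_q$), the oscillation of $G$ on $[-3\eta T/2,3\eta T/2]$ is at most $C\eta^{1+q}v$. Since $q>1>s/(1+s)$, we may fix $\eta$ so small that this is less than a quarter of the right side of (4.28).

By (4.28), either $H_{\hat w}-G(0)$ at the right end of $W$, or $G(0)-H_{\hat w}$ at the left end, is at least half of that right side. As $H_{\hat w}$ is increasing, we conclude that

$$|H_{\hat w}-G|\ge cv\quad\text{throughout an interval of length }\eta T\text{ adjacent to }W. \tag{4.34}$$

By (4.10), the same holds with $H_1$ in place of $G$. With (4.23), this proves both uniform lower bounds.

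Squaring (4.22) and summing over the cells in this interval gives $\Phi(\hat w)\ge cv^2T$. For $s<q$ we have $v^2T=d_n$. For $s>q$, the required bound on the divergence is in Theorem 3.2(b). The assertions about $D_\rho(\hat p)$ and $\Delta$ follow from (4.23). ∎

### 4.6. Proof of Theorem 3.4

Now $q=\infty$ and $T=1/h$. By (4.21) and (4.22),

$$\Phi(\hat w)+\int_I(H_{\hat w}-H_1)^2\,dt+\sup_I(H_{\hat w}-H_1)^2\le Cv^2/h.$$

The three upper bounds follow from (4.10) and (4.23), on returning to the original scale.

For the lower bounds, take an interval $W$ of length $\eta T$ centered in the image of the flat piece. Choose $\eta$ so small that the two adjacent intervals of the same length also lie in that image. The bounds (4.27) follow from (4.21), so (4.28) holds. Since $G$ is constant on these three intervals, (4.34) follows as before. It gives

$$\int_I(H_{\hat w}-G)^2\,dt\ge cv^2/h,\qquad \Phi(\hat w)\ge cv^2/h,$$

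and (4.23) completes the proof. ∎
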